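# Optimality of a Hybrid Method for Mappings of Asymptotically Quasi-Nonexpansive Type with Lipschitz Constant Above π/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a point with $\|x-Tx\|\le\varepsilon$ can be found when $T$ is a uniformly $L$-Lipschitzian self-mapping of the unit ball of an infinite-dimensional Hilbert space, of asymptotically quasi-nonexpansive type with errors satisfying $\sum G_n\le\Gamma$. Puturong's hybrid scheme needs $O(\varepsilon^{-2})$ values of powers of $T$, which amounts to $O(\varepsilon^{-4})$ evaluations of $T$. For $L>\pi/2$ and $\Gamma>0$ we prove that both orders are optimal in the worst case, among all methods that are deterministic or use finitely many random outcomes. The threshold for the first order is exact: for $L<\pi/2$, a randomized method needs only $O(\log(1/\varepsilon))$ values of powers. The case $L=\pi/2$ is left open.

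**Keywords:** Asymptotically quasi-nonexpansive type, Uniformly L-Lipschitzian, Hybrid method, Oracle complexity

## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, $C$ is its closed unit ball, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. Given $L\ge1$ and a nonnegative sequence $G=(G_n)$, we write $\mathcal A(L,G)$ for the class of mappings with $F(T)\ne\emptyset$ such that

$$\|T^nx-T^ny\|\le L\|x-y\|\qquad(x,y\in C,\ n\ge1),\tag{1}$$

$$\|T^nx-p\|\le\|x-p\|+G_n\qquad(x\in C,\ p\in F(T),\ n\ge1).\tag{2}$$

Condition (1) says that $T$ is uniformly $L$-Lipschitzian. When $G_n\to0$, the members of $\mathcal A(L,G)$ are of asymptotically quasi-nonexpansive type. When $G=0$, they are quasi-nonexpansive.

In 2003, Nakajo and Takahashi proved strong convergence of the hybrid method for nonexpansive mappings. Kim and Xu (2006) and Qin, Su and Shang (2008) treated asymptotically nonexpansive mappings by using $T^n$ at step $n$.

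Puturong considered (1) and (2) with $\sum G_n<\infty$. The scheme of Theorem 3.1 of that paper can be written as

$$\begin{aligned}
&x_0\in C,\qquad z_n=\beta_nx_n+(1-\beta_n)T^nx_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)T^nz_n,\\
&C_n=\{v\in C:\|y_n-v\|^2\le\alpha_n\|x_n-v\|^2+(1-\alpha_n)(\|z_n-v\|^2+\tau_n)\},\\
&Q_n=\{v\in C:\langle x_0-x_n,x_n-v\rangle\ge0\},\\
&x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{aligned}\tag{3}$$

where $\tau_0=0$ and $\tau_n=G_n^2+2G_n\operatorname{diam}C$. The proof given there establishes $\|x_n-Tx_n\|\to0$, and this is the conclusion we study. We do not use the subsequent appeal to Opial's inequality, which gives a contradiction only when $L\le1$.

In 2021, Lieder found the exact residual bound for Halpern's iteration with a nonexpansive mapping, and in 2022 Park and Ryu proved a matching lower bound. For those mappings the optimal number of evaluations has order $\varepsilon^{-1}$. This is the best earlier lower bound we know for $\mathcal A(L,G)$. It comes from affine mappings, which are easy once powers are available: the steps $x\mapsto(x+T^{2^i}x)/2$, $0\le i<j$, reduce the residual to $O(2^{-j})$.

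In 2026, Ma, and Tingley and Tingley, proved that (1) with $L<\pi/2$ forces a fixed point. The example of Baillon (1978–79) shows that this constant is sharp. That example has arbitrarily small residuals, so it does not itself give a lower bound for our problem.

Scheme (3) looks wasteful, since its $n$th step costs $2n$ evaluations of $T$. Our aim is to show that, for $L>\pi/2$, no method improves its worst-case order under a bound $\sum G_n\le\Gamma$ with $\Gamma>0$. The optimal orders are $\varepsilon^{-2}$ when each value $T^nx$ counts once, and $\varepsilon^{-4}$ when it counts $n$ times. For $L<\pi/2$, the first count falls to $O(\log(1/\varepsilon))$.

## 2. Preliminaries

A *query* is a pair $(x,n)$ with $x\in C$ and $n\ge1$, and its answer is $T^nx$. A *deterministic method* makes finitely many queries and then outputs a point of $C$. Each of its decisions may depend in any way on $L$, $G$, $\varepsilon$ and the earlier answers. A *method* is a random choice among finitely many deterministic methods. The number of *evaluations* in a run is the sum of the exponents of its queries.

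Let $\mathcal Q(L,\Gamma,\varepsilon)$ be the least integer with the following property. For every $G$ with $\sum G_n\le\Gamma$, there is a method that, for every $T\in\mathcal A(L,G)$, always makes at most that many queries and achieves $\|x-Tx\|\le\varepsilon$ with probability at least $1/2$. Define $\mathcal E(L,\Gamma,\varepsilon)$ in the same way, counting evaluations.

We write $t_+=\max\{t,0\}$ and denote by $P_K$ the metric projection onto a nonempty closed convex set $K$. The first lemma is standard.

**Lemma 2.1** In a real Hilbert space, $P_K$ is nonexpansive and $\langle x-P_Kx,P_Kx-v\rangle\ge0$ for $v\in K$. Moreover, for $t\in[0,1]$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.$$

**Lemma 2.2** [Benyamini & Sternfeld, 1983] Let $\mathbb S$ be the unit sphere of an infinite-dimensional normed space. There is a Lipschitz mapping $\Theta:\mathbb S\times[0,1]\to\mathbb S$ such that $\Theta(\cdot,0)$ is constant and $\Theta(\cdot,1)$ is the identity.

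**Lemma 2.3** Put $\omega=\pi/2$. For $0\le\theta<\omega$ let

$$k=k(\theta)=\frac{\theta}{\sin\theta}\quad(k(0)=1),\qquad \ell=\frac{\omega-\cos\theta-\theta\sin\theta}{\cos\theta}.$$

Then $\ell$ and $\omega-k$ both lie between $(\omega-1)\cos\theta$ and $\min\{\omega-1,\omega\cos\theta\}$, and

$$(\omega k-1-\ell)^2\le(\omega^2-1)(k^2-1).\tag{4}$$

**Proof** The even function $k$ has nonnegative Taylor coefficients. Hence it is increasing and convex on $[0,\omega]$, and

$$\theta^2/6\le k-1\le(\omega-1)\theta^2/\omega^2\le(\omega-1)(1-\cos\theta).$$

Also $\omega-k\le\omega-\theta\le\omega\cos\theta$. This gives the bounds on $\omega-k$.

Next, $\ell\cos\theta=\int_\theta^\omega k(s)\sin s\cos s\,ds$. So $\ell/\cos\theta$ is half of a weighted mean of $k$ over $[\theta,\omega]$. It increases with $\theta$ from the value $\omega-1$ and is at most $\omega/2$. The inequality $\ell\le\omega-1$ is equivalent to $\omega\tan(\theta/2)\le\theta$, which holds by convexity.

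Consequently $|\omega-k-\ell|$ is at most $(\omega-1)(1-\cos\theta)$ and at most $\cos\theta$. Multiplying these bounds gives

$$(\omega-k-\ell)^2\le(1-\cos\theta)\ell\le3(k-1)\ell.$$

The right side of (4) minus the left side equals $2(\omega+1)(k-1)\ell-(\omega-k-\ell)^2$, which is therefore nonnegative. ∎

## 3. Main Results

We first construct the mappings used in the lower bound. Baillon's example bends a ball onto a hemisphere while fixing its boundary. Our first lemma does this for more general regions, at almost the same Lipschitz cost.

**Lemma 3.1** Let $X$ be a real Hilbert space and $0\le\lambda<1/4$. Let $f:X\to\mathbb R$ be of class $C^2$ with $-\lambda I\le\frac12\nabla^2f\le I$. There is a mapping $x\mapsto(w,h)\in X\times[0,\infty)$, with Lipschitz constant at most $\frac\pi2(1-4\lambda)^{-1/2}$, such that

$$(w,h)=(x,0)\ \text{ if } f(x)\ge0,\qquad f(w)+h^2=0\ \text{ if } f(x)<0.$$

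**Proof** Put $\mathbf n=\frac12\nabla f$, $A=\frac12\nabla^2f$ and $O=\{f<0\}$. For $w\in O$ define

$$h=\sqrt{-f(w)},\qquad\theta=\arctan\frac{\|\mathbf n(w)\|}{h},\qquad\Psi(w)=w-\Big(1-\frac{k(\theta)}\omega\Big)\mathbf n(w).$$

Since $k$ is a smooth function of $\tan^2\theta$, the mapping $\Psi$ is $C^1$. We shall invert it.

*Step 1: the derivative.* Let a dot denote differentiation in a direction $\dot w$. We claim that

$$\omega^2\|\dot\Psi\|^2\ge(1-4\lambda)(\|\dot w\|^2+\dot h^2).\tag{5}$$

If $\mathbf n=0$, then $\dot h=0$ and $D\Psi=I-(1-1/\omega)A\ge I/\omega$, so (5) holds.

Otherwise write $\mathbf n=\rho\sin\theta\,u$ and $h=\rho\cos\theta$, with $\|u\|=1$. Decompose

$$\dot w=a+b+\xi\cos\theta\,u,\qquad \dot w-\dot{\mathbf n}=a+cu,\qquad a,b\perp u.$$

Then $\dot h=-\xi\sin\theta$, so $\|\dot w\|^2+\dot h^2=\|a+b\|^2+\xi^2$. Further, $\dot\rho=-c\sin\theta$ and $\rho\dot\theta=\xi-c\cos\theta$. Differentiating $\omega\Psi=\omega(w-\mathbf n)+\rho\theta u$ gives

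$$\omega\dot\Psi=\omega a+kb+(\xi+c\ell\cos\theta)u.$$

Since $(I-A)A\ge-2\lambda I$, we have

$$\langle a,b\rangle+c\xi\cos\theta-c^2=\langle\dot w-\dot{\mathbf n},\dot{\mathbf n}\rangle\ge-2\lambda\|\dot w\|^2.$$

As $0\le\ell\le1$, it follows that

$$\begin{aligned}\omega^2\|\dot\Psi\|^2-\|a+b\|^2-\xi^2\ge{}&(\omega^2-1)\|a\|^2+2(\omega k-1-\ell)\langle a,b\rangle\\&+(k^2-1)\|b\|^2-4\lambda\|\dot w\|^2.\end{aligned}$$

The quadratic form in $a,b$ is nonnegative by (4). This proves (5).

Thus $D\Psi$ is injective. It differs from the invertible operator $I-(1-k/\omega)A$ by an operator of rank at most one, so it is invertible.

*Step 2: $\Psi$ is a bijection of $O$.* For $x\in X$ and $t\in[0,\frac12]$, the contraction principle gives a unique solution $w_t$ of $w=x+t\mathbf n(w)$. It satisfies $dw_t/dt=(I-tA)^{-1}\mathbf n(w_t)$. Hence $f(w_t)$ is nondecreasing and

$$\frac d{dt}\|\mathbf n(w_t)\|^2\ge-2\lambda\|\mathbf n(w_t)\|^2.$$

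The preimages of $x$ under $\Psi$ are exactly the points $w_t\in O$ at which

$$\varphi(t):=t-1+k(\theta(w_t))/\omega=0.$$

In particular, $\Psi(O)\subset O$.

Let $x\in O$. If $\mathbf n(x)=0$, then $w_t\equiv x$ is the unique preimage. Otherwise $\mathbf n(w_t)$ never vanishes. On the interval where $w_t\in O$ we have $(\log\tan\theta)'\ge-\lambda$, and so $\theta'\ge-\lambda$. Since $0\le k'\le k'(\omega)=1$, the function $\varphi$ is strictly increasing there. Also $\varphi(0)<0$.

If the interval is $[0,\frac12]$, then $\varphi(\frac12)\ge1/\omega-\frac12>0$. If it is $[0,t_*)$, then $\theta\to\omega$ and $\varphi\to t_*>0$ as $t\to t_*$. In either case $\varphi$ has exactly one zero.

*Step 3: gluing.* Send $x\in O$ to $(w,h)$ with $w=\Psi^{-1}(x)$, and send $x\notin O$ to $(x,0)$. On $O$ the derivative has the required bound by (5). There we also have $h^2\le-f(x)$ and, by Lemma 2.3, $\|w-x\|\le\|\mathbf n(w)\|\cos\theta\le h$. So the mapping is continuous across $\partial O$. To obtain the global Lipschitz bound, split any segment not contained in $O$ at its first and last points outside $O$. ∎

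**Lemma 3.2** Let $V=\ell_2$ and $\epsilon>0$. There are a constant $\Lambda$ and a mapping $\eta:[0,\infty)\times V\to V$ such that

$$\|\eta(h,b)\|=h,\qquad\langle\eta(h,b),b\rangle\ge-\epsilon h^2,$$

$$\|\eta(h,b)-\eta(h',b')\|\le(1+\epsilon)|h-h'|+\Lambda\|b-b'\|.$$

**Proof** Let $\Theta$ be as in Lemma 2.2, with constant $L_0$ in each variable and $\Theta(\cdot,0)\equiv e$. Put $\gamma=\epsilon/L_0$. For $h>0$ and $b\ne0$, let $t$ be the point of $[0,1]$ nearest to $1+\gamma\log(\|b\|/(\epsilon h))$, and set

$$\eta(h,b)=h\,\Theta(b/\|b\|,t).$$

Set also $\eta(h,0)=he$ and $\eta(0,b)=0$.

If $\|b\|\ge\epsilon h$, then $\langle\eta,b\rangle\ge0$. Otherwise $\langle\eta,b\rangle\ge-\epsilon h^2$. The Lipschitz constant in $h$ is at most $1+\gamma L_0$. As a function of $b$, the mapping is constant on the ball $\|b\|\le\epsilon h\exp(-1/\gamma)$. Outside this ball its local Lipschitz constant is at most $hL_0(1+\gamma)/\|b\|$. So we may take $\Lambda=L_0(1+\gamma)\exp(1/\gamma)/\epsilon$. ∎

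The constant $\Lambda$ is large. We shall apply $\eta$ only to an argument $b$ that varies very slowly.

**Lemma 3.3** Let $\pi/2<L_1\le2$. There are a separable Hilbert space $X$, a linear isometry $S:X\to X$, a subset $M$ of the unit ball of $X$, and $c_0>0$ such that

$$S(M)\subset M,\qquad\|v-Sv\|\ge c_0\quad(v\in M).$$

Moreover, there are mappings $B_r:X\to rM$, $r\ge0$, with $B_r=S$ on $rM$ and

$$\|B_rv-B_{r'}v'\|\le L_1\|v-v'\|+3|r-r'|.\tag{6}$$

**Proof** Let $X=V\oplus V\oplus\cdots$, let $S$ be the right shift, and let $\iota$ embed $V$ as the first summand. Fix a small $\epsilon>0$ and take $\eta,\Lambda$ from Lemma 3.2. Choose an integer $j$ with $2/j\le\epsilon$ and $2\Lambda/\sqrt j\le\epsilon$. Put

$$E=\frac1j\sum_{i=0}^{j-1}S^i,\qquad f(v)=\|v\|^2-(1+\epsilon)\|Ev\|^2-\epsilon(1-\|v\|^2)_+^3,$$

and let $M=\{v:\|v\|\le1,\ f(v)\ge0\}$.

Since $f\circ S=f$, we have $S(M)\subset M$. For $v\in M$ we have $\|v\|^2\ge\epsilon/8$ and

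$$j\|v-Sv\|\ge\|v-Ev\|\ge\big(1-(1+\epsilon)^{-1/2}\big)\|v\|.$$

This provides $c_0$.

Differentiation gives $-4\epsilon I\le\frac12\nabla^2f\le(1+3\epsilon)I$. Apply Lemma 3.1 to $f/(1+3\epsilon)$ with $\lambda=4\epsilon$. The resulting mapping $x\mapsto(w,h)$ satisfies $f(w)+(1+3\epsilon)h^2\ge0$ everywhere.

We have $\|E\iota\|=j^{-1/2}$, so the linear mapping $b(w)=-(1+\epsilon)(E\iota)^*ESw$ has norm at most $2/\sqrt j$. Expanding the squares gives, for $\zeta\in V$,

$$f(Sw+\iota\zeta)\ge f(w)+(1-\epsilon)\|\zeta\|^2+2\langle b(w),\zeta\rangle.$$

With $\chi=\sqrt{(1+3\epsilon)/(1-3\epsilon)}$, define

$$\tilde Bx=Sw+\iota\,\eta(\chi h,b(w)).$$

Then $f(\tilde Bx)\ge f(w)+(1-3\epsilon)\chi^2h^2\ge0$. Also $\tilde B=S$ on $\{f\ge0\}$. The Lipschitz constant of $\tilde B$ is at most

$$\big((1+\epsilon)\chi+\epsilon\big)\frac\pi2(1-16\epsilon)^{-1/2},$$

which is at most $L_1$ when $\epsilon$ is small.

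Let $P$ be the projection onto the unit ball of $X$. Since $f$ agrees with a quadratic form on $\{\|v\|\ge1\}$, the projection maps $\{f\ge0\}$ into $M$. Put $B_0=0$ and $B_rv=rP\tilde BP(v/r)$ for $r>0$. Only the dependence on $r$ remains to be checked. For $0<r'<r$ we have $\|P(v/r')-P(v/r)\|\le1-r'/r$. Hence $\|B_rv-B_{r'}v\|\le(1+L_1)(r-r')$, and the case $r'=0$ is immediate. ∎

The mapping $B_r$ keeps the residual away from zero, but it can increase the norm. We compensate by decreasing a second vector $y$ along a chain of coordinates that a method must discover in order. Chains of this kind are standard in lower bounds for optimization (Nemirovski & Yudin, 1983; Carmon et al., 2020).

Two further features are needed here. Only the first application of the mapping requires compensation, so a high power reveals at most one link of the chain. The compensation also passes through a delay of length $m$, which the errors $G_n$ permit.

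For integers $N\ge1$ and $m\ge0$, let $Z=\mathbb R^N\oplus(\mathbb R^m)^N\oplus X$, with points $x=(y,w,v)$, where $w=(w_1,\dots,w_N)$. Put

$$\Omega=\{x\in Z:y\in[0,1]^N,\ \|w\|\le1\},\qquad o=((1,\dots,1),0,0),\qquad d=N(m+1).$$

Let $e_1,\dots,e_d$ be the coordinate vectors of the first two summands, ordered in blocks as

$$w_{1,1},\dots,w_{1,m},y_1;\quad w_{2,1},\dots,w_{2,m},y_2;\quad\dots$$

Write $Z_j=o+X+\operatorname{span}\{e_l:l\le j\}$, with $Z_j=Z$ for $j\ge d$.

**Lemma 3.4** Let $L>\pi/2$. There are a separable Hilbert space $X$ and $c_1>0$, depending only on $L$, such that for all $N\ge1$ and $m\ge0$ some uniformly $L$-Lipschitzian mapping $W:\Omega\to\Omega$ has the following properties.

(i) $F(W)=\{0\}$, and $\|Wx-o\|\le\sqrt{N+2}$ for all $x\in\Omega$.

(ii) $\|W^nx\|\le(1+\frac1{2N})\|x\|$ for all $n\ge1$, and $\|W^nx\|\le\|x\|$ for $n>m$.

(iii) $W^n(\Omega\cap Z_j)\subset Z_{j+\min\{n,m+1\}}$.

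(iv) If $N$ is even and $x\in\Omega\cap Z_{d/2}$, then $\|Wx-W^2x\|\ge c_1$.

**Proof** Choose $L_1\in(\pi/2,2]$ and $\kappa\in(0,1/8]$ with $L_1+13\kappa\le L$, and apply Lemma 3.3. For $x=(y,w,v)\in\Omega$ put $y_0=0$ and

$$z_i=(y_i-\kappa\|w_i\|)_+,\qquad r=\frac{\kappa^3\|z\|}{\sqrt N},\qquad g_i=\min\{1-y_{i-1},\,y_i\}.$$

Considering the first index with $y_i\ge\frac12\max_ly_l$ shows that $\|g\|\ge\frac12\max_ly_l$. Hence

$$r\le2\kappa^3\|g\|.\tag{7}$$

Define

$$s=\min\{r,\ \|B_rv-Sv\|,\ 1-\|w\|\},\qquad\sigma=\kappa s\,g/\|g\|,$$

with $\sigma=0$ when $g=0$. By (7), $0\le\sigma_i\le g_i\le y_i$.

Let $\hat w_i=(\sigma_i,w_i)\in\mathbb R^{m+1}$, and obtain $w_i'\in\mathbb R^m$ by deleting the last entry of $\hat w_i$. Put

$$y_i'=(y_i-\kappa\|\hat w_i\|+\kappa\|w_i'\|)_+.$$

Let $z',r'$ be the values of $z,r$ at $(y',w')$, and set

$$Wx=(y',w',v'),\qquad v'=B_{r'}v.$$

Since $\|w'\|\le\|w\|+\kappa s\le1$, the mapping $W$ takes $\Omega$ into $\Omega$. Since also $\|v'\|\le1$, the bound in (i) holds. Furthermore,

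$$z_i'=(y_i-\kappa\|\hat w_i\|)_+,\qquad0\le r-r'\le\kappa^5s\le s/3.\tag{8}$$

*The iterates.* We have $v'\in r'M$, so $B_{r'}v'=Sv'$. Thus $s$ and $\sigma$ vanish at every point in the range of $W$, and further applications of $W$ leave $r'$ unchanged. Let $J$ be the nilpotent right shift on $\mathbb R^m$. Induction gives

$$\begin{gathered}W^nx=(y^{(n)},w^{(n)},S^{n-1}v'),\\ w_i^{(n)}=J^{n-1}w_i',\qquad y_i^{(n)}=(y_i-\kappa\|\hat w_i\|+\kappa\|w_i^{(n)}\|)_+.\end{gathered}\tag{9}$$

*The Lipschitz constant.* Take two points of $\Omega$ at distance $D$, and let $\Delta$ denote the difference of a quantity at these points. We have $|\Delta r|\le2\kappa^3D$ and $\|\Delta g\|\le2D$. By (6), $|\Delta s|\le4D$. Since $s\le\|g\|$,

$$\|\Delta\sigma\|\le\kappa(|\Delta s|+2\|\Delta g\|)\le8\kappa D.$$

Now (6), (8) and (9) give

$$\|\Delta w^{(n)}\|\le\|\Delta\hat w\|\le\|\Delta w\|+8\kappa D\le2D,$$

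$$\|\Delta y^{(n)}\|\le\|\Delta y\|+4\kappa D,\qquad\|\Delta v'\|\le L_1\|\Delta v\|+\kappa D.$$

So every $W^n$ has Lipschitz constant at most $L_1+13\kappa\le L$.

*Properties (i) and (iv).* By (8) and (9),

$$\|Wx-W^2x\|\ge\|v'-Sv'\|\ge c_0r'\ge\tfrac23c_0r.$$

Clearly $W0=0$. At any fixed point, this inequality gives $r=0$, and (9) gives $w=0$. Hence $y=0$ and $v=0$.

In the situation of (iv), $z_i=1$ for $i>N/2$, so $r\ge\kappa^3/\sqrt2$. We may take $c_1=c_0\kappa^3/3$.

*Property (ii).* For every $n$,

$$\|W^nx\|^2\le\|y\|^2+\|w\|^2+\|\sigma\|^2+r^2\le\|x\|^2+2r^2\le(1+2\kappa^6/N)\|x\|^2.$$

This proves the first assertion.

Let $n>m$. Then $w^{(n)}=0$ and $\|W^nx\|^2=\|z'\|^2+\|v'\|^2$. If $\|w\|\ge\frac12$, then $\|v'\|\le r\le\|w\|$ and $\|z'\|\le\|y\|$, which suffices.

Otherwise $s=r$ or $s=\|B_rv-Sv\|$. In the first case $\|v'\|\le s$. In the second, (6) and (8) give $\|v'\|\le\|v\|+2s$. As $\|v'\|\le r$, in both cases

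$$\|v'\|^2\le\|v\|^2+4rs.$$

On the other hand, $0\le z_i'\le y_i-\kappa\sigma_i$. Using $y_i\ge g_i$ and (7), we get

$$\|z'\|^2\le\|y\|^2-\kappa\langle y,\sigma\rangle\le\|y\|^2-\kappa^2s\|g\|\le\|y\|^2-\frac{rs}{2\kappa}\le\|y\|^2-4rs.$$

Adding the two estimates proves (ii).

*Property (iii).* Let $x\in\Omega\cap Z_j$ with $j<d$. We have $\sigma_i=0$ whenever $y_{i-1}=1$. We have $y_i'=y_i$ whenever the last entry of $\hat w_i$ is zero. The entries of $w_i$ move forward by one place. Hence $Wx\in Z_{j+1}$, and so $W^nx\in Z_{j+n}$.

Next let $i$ be the block containing coordinate $j+1$. Each block $l>i$ has $y_{l-1}=y_l=1$ and $w_l=0$. Thus $\hat w_l=0$, and by (9) no power of $W$ changes that block. Hence $W^nx\in Z_{j+m+1}$. ∎

**Theorem 3.1** For every $L>\pi/2$ there is $c>0$ with the following property. Let $N\ge2$ be even, let $m\ge0$, and suppose that $G_n\ge1/N$ for $1\le n\le m$. Consider a method each of whose runs on $\mathcal A(L,G)$ uses at most $N/2$ queries or at most $N(m+1)/2$ evaluations. Then there is $T\in\mathcal A(L,G)$, with exactly one fixed point, for which every possible output $x$ satisfies

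$$\|x-Tx\|\ge c/\sqrt N.$$

**Proof** Take $W$ from Lemma 3.4 and put $R=\sqrt{N+2}$. Identify $X$ with a closed subspace of $H$ of infinite codimension. Given orthonormal vectors $u_1,\dots,u_d\in X^\perp$, let $U:Z\to H$ be the linear isometry that is the identity on $X$ and sends $e_l$ to $u_l$. Define

$$\phi(x)=o+RU^*x,\qquad Tx=R^{-1}U\big(WP_\Omega\phi(x)-o\big).$$

By (i), $T$ maps $C$ into $C$. Since $\phi(Tx)=WP_\Omega\phi(x)$, we have

$$T^nx=R^{-1}U\big(W^nP_\Omega\phi(x)-o\big).\tag{10}$$

So $T$ satisfies (1), and its only fixed point is $p=-R^{-1}Uo$. Since $0\in\Omega$, we have $\|P_\Omega\phi(x)\|\le R\|x-p\|$. Property (ii) therefore gives

$$\|T^nx-p\|\le\begin{cases}(1+\frac1{2N})\|x-p\|,&n\le m,\\ \|x-p\|,&n>m.\end{cases}\tag{11}$$

As $\|x-p\|\le2$, it follows that $T\in\mathcal A(L,G)$ for every choice of the $u_l$.

We choose these vectors by the resisting oracle argument of Nemirovski and Yudin (1983). Give a query $(x,n)$ the *weight* $\min\{n,m+1\}$. By hypothesis, each run has total weight at most $d/2$. Define the *level* of a queried or output point as the total weight of the preceding queries in its run.

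We simulate all the finitely many deterministic methods involved. A query $(x,n)$ of level $j$ and weight $t$ is answered by (10), with $\phi(x)$ replaced by

$$\phi_j(x)=o+R\Big(P_Xx+\sum_{l\le j}\langle x,u_l\rangle e_l\Big)\in Z_j.$$

The projection $P_\Omega$ truncates the coordinates of $y$ and rescales $w$, so it preserves $Z_j$. By (iii), the simulated answer involves only $u_1,\dots,u_{j+t}$.

Consequently, once $u_1,\dots,u_k$ are chosen, all points of level at most $k$ are determined, and there are finitely many of them. Choose a unit vector $u_{k+1}$ orthogonal to these points, to $X$, and to $u_1,\dots,u_k$. Do this for $k=0,\dots,d-1$.

A point $x$ of level $j$ is now orthogonal to every $u_l$ with $l>j$. Hence $\phi_j(x)=\phi(x)$, and the simulated runs are the true runs on $T$. Each output $x$ has level at most $d/2$, so $P_\Omega\phi(x)\in Z_{d/2}$. By (iv),

$$L\|x-Tx\|\ge\|Tx-T^2x\|\ge c_1/R\ge c_1/\sqrt{2N}.$$

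This proves the theorem with $c=c_1/(\sqrt2L)$. ∎

The matching upper bound is a quantitative form of Puturong's argument.

**Theorem 3.2** Let $T\in\mathcal A(L,G)$ with $\sum G_n\le\Gamma$. Let $\alpha_n,\beta_n\in[0,1]$, with $\alpha_n\le1-\delta$ for some $\delta>0$ and $\beta_n\to1$. Then (3) is well defined and

$$\sum_{n\ge1}\|x_n-Tx_n\|^2\le c_2,$$

where $c_2$ depends only on $L,\Gamma,\delta$ and $(\beta_n)$. Hence (3), followed by selection of the iterate with the smallest residual, attains residual at most $\varepsilon$ with $O(\varepsilon^{-2})$ queries and $O(\varepsilon^{-4})$ evaluations.

**Proof** Put $a_n=\|x_n-T^nz_n\|$, $b_n=\|x_n-T^nx_n\|$ and $d_n=\|x_{n+1}-x_n\|$. By Lemma 2.1,

$$C_n=\{v\in C:\|T^nz_n-v\|^2\le\|z_n-v\|^2+\alpha_na_n^2+\tau_n\}.$$

This set is closed and convex, and it contains $F(T)$ by (2). Since $Q_0=C$ and $C_n\cap Q_n\subset Q_{n+1}$, induction shows that $F(T)\subset C_n\cap Q_n$. So the scheme is well defined.

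From $x_{n+1}\in Q_n$ we get $d_n^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2$, so $\sum d_n^2\le4$. From $x_{n+1}\in C_n$ we get

$$a_n\le2d_n+(1-\beta_n)b_n+\sqrt{\alpha_n}\,a_n+\sqrt{\tau_n}.$$

Also $1-\sqrt{\alpha_n}\ge\delta/2$ and $b_n\le a_n+L(1-\beta_n)b_n$. Whenever $(L+2/\delta)(1-\beta_n)\le\frac12$, it follows that

$$b_n\le\frac4\delta\big(2d_n+\sqrt{\tau_n}\big).$$

For the finitely many other indices, $b_n\le2$. Finally, $\sum\tau_n\le\Gamma^2+4\Gamma$ and

$$\|x_n-Tx_n\|\le(1+L)d_n+b_{n+1}+Lb_n.$$

This proves the bound on the sum. One of $x_1,\dots,x_N$ therefore has residual at most $\sqrt{c_2/N}$. Computing these points and their residuals takes $O(N)$ queries and $O(N^2)$ evaluations. ∎

We now show that $\pi/2$ cannot be lowered in Theorem 3.1. The curve in the next proof, and the angle estimate for it, come from Ma (2026); see also Tingley and Tingley (2026). Those papers use invariant means. We replace the means by finite orbit segments, sampled at a bounded number of random times.

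**Theorem 3.3** Let $1\le L<\pi/2$. There are $\gamma\in(0,1)$ and $c_3>0$, depending only on $L$, with the following property. For every integer $J\ge1$, some method makes at most $c_3J$ queries and has output $x$ satisfying

$$\mathbb E\|x-Tx\|^2\le4\gamma^J$$

for every $T:C\to C$ that satisfies (1).

**Proof** Let $V_K(x)$ be the variance of $T^jx$ when $j$ is uniform on $\{1,\dots,K\}$. Fix $\gamma_0\in(2L/\pi,1)$ and an integer $q\ge2$ so large that

$$\gamma_0\arccos\frac{28}{\gamma_0^2\sqrt q}>L.\tag{12}$$

Given $x$ and $K=qK'$, we shall use a bounded number of queries to produce $x^+\in C$ with

$$\mathbb EV_{K'}(x^+)\le\gamma V_K(x).\tag{13}$$

Let $j$ and $k$ be independent and uniform on $\{1,\dots,K\}$ and $\{1,\dots,K'\}$, respectively. Put $b=\mathbb E_jT^jx$ and $s^2=V_K(x)$. For $1\le i\le K-k$,

$$\|T^kb-b\|\le L\|b-T^ix\|+\|T^{i+k}x-b\|.$$

There are at least $K/2$ such indices, so taking the quadratic mean gives $\|T^kb-b\|\le\sqrt2(L+1)s\le4s$. Therefore

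$$\|T^ky-b\|\le2\|y-b\|+4s\qquad(y\in C,\ 1\le k\le K').\tag{14}$$

By (14) and the Cauchy–Schwarz inequality,

$$\|\mathbb E_jT^{k+j}x-b\|=\frac1K\Big\|\sum_{i=K-k+1}^K(T^kT^ix-b)-\sum_{i=1}^k(T^ix-b)\Big\|\le\frac{7s}{\sqrt q}.$$

In the $L^2$ space of $H$-valued functions of $(k,j)$, consider the curve

$$Y_t(k,j)=T^k\big((1-t)b+tT^jx\big)-b,\qquad0\le t\le1.$$

It is $Ls$-Lipschitz, and the preceding estimates give $\langle Y_0,Y_1\rangle\le28s^2/\sqrt q$.

Some $t$ has $\|Y_t\|\le\gamma_0s$. For $s=0$ this follows from (14). If it failed for some $s>0$, then by (12) the radial projection of the curve onto the sphere of radius $\gamma_0s$ would have length greater than $Ls$. That is impossible, since this projection does not increase length. So, for any integer $\nu\ge1$, some $t_*\in\{0,1/\nu,\dots,1\}$ satisfies $\|Y_{t_*}\|\le(\gamma_0+2/\nu)s$.

The point $x^+$ is produced as follows, with all samples independent.

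1. Let $\hat b$ be the average of $\nu^2$ samples of $T^jx$.
2. Draw one more sample $T^jx$, and put $y_t=(1-t)\hat b+tT^jx$ for $t\in\{0,1/\nu,\dots,1\}$.
3. For each such $t$, let $\hat V_t$ be the average of $\nu^4$ samples of $\frac12\|T^ky_t-T^{k'}y_t\|^2$, where $k'$ is an independent copy of $k$.
4. Let $x^+$ be a point $y_t$ with the smallest $\hat V_t$.

Since $\mathbb E\|\hat b-b\|^2=s^2/\nu^2$ and $V_{K'}(y)\le\mathbb E_k\|T^ky-b\|^2$, we have

$$\mathbb EV_{K'}(y_{t_*})\le(\gamma_0+4/\nu)^2s^2.$$

Conditionally on $y_t$, each sample in step 3 has mean $V_{K'}(y_t)$. By (14), it is at most $2(2\|y_t-b\|+4s)^2$. As $\mathbb E\|y_t-b\|^2\le s^2$, it follows that

$$\mathbb E|\hat V_t-V_{K'}(y_t)|\le72s^2/\nu^2.$$

Hence

$$\mathbb EV_{K'}(x^+)\le\Big((\gamma_0+4/\nu)^2+\frac{144(\nu+1)}{\nu^2}\Big)s^2.$$

For large $\nu$, depending only on $L$, this is (13) with $\gamma<1$.

Start from $x=0$ and $K=2q^J$, and apply (13) $J$ times. The initial variance is at most $1$, so the last point $\tilde x$ satisfies

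$$\tfrac14\mathbb E\|T\tilde x-T^2\tilde x\|^2=\mathbb EV_2(\tilde x)\le\gamma^J.$$

The method outputs $T\tilde x$. ∎

**Corollary 3.1** As $\varepsilon\to0$, with constants depending only on $L$ and $\Gamma$:

(a) If $L>\pi/2$ and $\Gamma\ge0$, then $\mathcal Q(L,\Gamma,\varepsilon)=\Theta(\varepsilon^{-2})$.

(b) If $L>\pi/2$ and $\Gamma>0$, then $\mathcal E(L,\Gamma,\varepsilon)=\Theta(\varepsilon^{-4})$.

(c) If $1\le L<\pi/2$ and $\Gamma\ge0$, then $\mathcal Q(L,\Gamma,\varepsilon)=O(\log(1/\varepsilon))$.

Scheme (3), used as in Theorem 3.2, attains the orders in (a) and (b) simultaneously.

**Proof** Theorem 3.2 gives the upper bounds in (a) and (b). Theorem 3.3 and Markov's inequality give (c).

For the lower bounds, let $N$ be the largest even integer with $c/\sqrt N>\varepsilon$. Put $m=\lfloor\Gamma N\rfloor$, with $G_n=1/N$ for $n\le m$ and $G_n=0$ afterwards. Then $\sum G_n\le\Gamma$. Theorem 3.1 gives $\mathcal Q>N/2$ and $\mathcal E>N(m+1)/2\ge\Gamma N^2/2$. ∎

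**Remark 3.1** Part (a) includes quasi-nonexpansive mappings, by taking $\Gamma=0$. By (11), the mappings used for (b) are asymptotically quasi-nonexpansive with $\sum(k_n-1)\le\Gamma/2$, so the lower bound holds in that class too.

The extremal sequence $G$ in (b) depends on $\varepsilon$. For the single summable sequence $G_n=1/(n\log^2(n+1))$ and $L>\pi/2$, Theorem 3.1 still requires at least a constant multiple of $\varepsilon^{-4}/\log^2(1/\varepsilon)$ evaluations.

**Remark 3.2** We do not determine either complexity at $L=\pi/2$. The method of Theorem 3.3 uses exponents that are polynomial in $1/\varepsilon$, so (c) concerns queries only. We also leave open the optimal number of evaluations for $1<L<\pi/2$.

## References

Baillon, J.-B. (1978–79). Quelques aspects de la théorie des points fixes dans les espaces de Banach I. *Séminaire d'analyse fonctionnelle*, École Polytechnique, exposé VII.

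Benyamini, Y., & Sternfeld, Y. (1983). Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.*, 88, 439–445.

Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*, 184, 71–120.

Kim, T. H., & Xu, H. K. (2006). Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. *Nonlinear Anal.*, 64, 1140–1152.

Lieder, F. (2021). On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 15, 405–418.

Ma, Y. (2026). The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799.

Nakajo, K., & Takahashi, W. (2003). Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.*, 279, 372–379.

Nemirovski, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

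Park, J., & Ryu, E. K. (2022). Exact optimal accelerated complexity for fixed-point iterations. *Proceedings of the 39th International Conference on Machine Learning*.

Puturong, N. Strong convergence theorem according to hybrid methods for mapping asymptotically quasi-nonexpansive types. *Journal of Mathematics Research*.

Qin, X., Su, Y., & Shang, M. (2008). Strong convergence theorems for asymptotically nonexpansive mappings by hybrid methods. *Kyungpook Math. J.*, 48, 133–142.

Tingley, D., & Tingley, M. (2026). The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space. arXiv:2612.23254.
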